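# When Is the Price of Selfish Driving Bounded? A Doubling Criterion for Open-Loop Equilibria in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time driving games between point vehicles in the plane, without actuator limits. Each vehicle pays a power $p\ge2$ of its speed and a nonincreasing function $f$ of its distance to every other vehicle. We prove that the Price of Anarchy (PoA) of finite-cost, pure open-loop equilibria is bounded over all such games if and only if $f$ is *doubling*, that is, $f(\delta/2)\le Df(\delta)$ for some $D$ and all $\delta$. Every collision barrier $\delta^{-\alpha}$ therefore admits a bound independent of the number of vehicles, the horizon and the weight of the barrier. Threshold costs and hard collision constraints admit none, even with eleven vehicles. Under explicit conditions, the upper bound extends to roads of positive width and to tracking and acceleration costs. For $p=2$, $f=\delta^{-\alpha}$ and total regret at most a fixed fraction $\eta\in(0,1)$ of the social cost, the worst inefficiency is $2^{\Theta(\alpha^2)}$.

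## I. Introduction

Game-theoretic planners resolve a traffic interaction by computing an equilibrium [2], [3]. There are usually many. Vehicles can pass one another in different orders and on different sides, and collision costs separate these choices into topological classes whose number grows quickly with the fleet [4]. Zanardi et al. [1] asked how much can be lost by settling on the wrong equilibrium. They replaced the proximity cost by a congestion cost on space-time cells and bounded the PoA [5] of the resulting game.

This replacement changes the game in two ways. A collision has a finite price, and a vehicle pays for its own footprint even on an empty road. The resulting bound does not cover the two nonnegative proximity costs that motivate [1]: the barrier $\delta^{-\alpha}$ and the threshold cost $(\delta_s-\delta)_+^\alpha$. We therefore ask: *for which proximity costs is every equilibrium within a constant factor of the optimum?*

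With arbitrary finite sets of trajectories, barriers admit no bound. Give two vehicles a cheap plan and an expensive plan each, and let mismatched plans collide. The expensive pair is then an equilibrium, whatever its price. A positive answer must use the fact that vehicles can swerve. We show that for vehicles moving freely in the plane, the answer depends on one number: the largest factor by which the proximity cost grows when a distance is halved.

### A. Related Work

The closest work is [1], which builds on the bounds of Aland et al. [6] for polynomial congestion games. Hu et al. [7] bound the inefficiency of the policies that minimize a potential, for bounded interaction kernels. In the symmetric case they obtain a factor of two for this selected equilibrium. Inefficient equilibria in path planning are examined in [8], [9], and the PoA is unbounded for crossing costs on graphs [10]. We know of no earlier bound for all equilibria under a singular proximity cost that is uniform in the number of vehicles, nor of a characterization of the costs that admit one.

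Our main inequality has the form of Roughgarden's smoothness condition [11], and its application to best-response dynamics follows that work. Our deviations, however, depend on the other players' trajectories. Their construction borrows three classical ideas: averaging over displacements of one body [12], smearing a particle at the scale of its nearest-neighbor distance [13], and pushing a path off a randomly placed set [14]. The pair count in Lemma 17 is in the spirit of [15]. Minimization within a winding class is standard for strong-force potentials [16].

### B. Contribution

All results concern the point-vehicle model of Section II and outcomes of finite cost.

- In the open plane with speed costs, we show that the PoA is finite exactly when the proximity cost is doubling (Theorem 8).
- Under Property 5, which allows roads, tracking and acceleration costs, we bound the cost of any outcome by a constant times the optimum plus twice the players' total regret (Theorem 9 and Corollary 10). Greedy replanning of one vehicle at a time thus reaches a constant-factor approximation, with no search over joint topological classes.
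- Our upper bound is quasi-polynomial in the doubling constant. We show that this growth is necessary for approximate equilibria (Theorem 11).

## II. Preliminaries

Fix $p\ge2$. The letter $c$ and the constants hidden in $\lesssim$ depend only on $p$. Logarithms are in base two.

### A. Driving Games

**Definition 1 (Road).** A closed set $\Omega\subseteq\mathbb R^2$ is a *road* with parameters $w\in(0,\infty]$ and $\theta\in(0,1]$ if there is a $C^2$ vector field $\nu$ with the following properties. On $\Omega$ we have $|\nu|\le1$, $\|\nabla\nu\|\le1/w$ and $\|\nabla^2\nu\|\le1/w^2$. Moreover, $q+s\nu(q)+e\in\Omega$ for all $q\in\Omega$ and all $(s,e)$ in the convex set
$$\mathcal K=\{(s,e)\in\mathbb R\times\mathbb R^2:\ 0\le s\le w,\ |e|\le\theta s\}.$$

The plane is a road with $w=\infty$, $\theta=1$ and $\nu=0$. The strip $\mathbb R\times[-w,w]$ is one with $\theta=1$ and $\nu(q)=(0,-q_2/w)$. So is the closure of any bounded Lipschitz domain, for suitable $w$ and $\theta$: patch the axes of its interior cones with a partition of unity.

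There are $N\ge2$ players. Player $i$ chooses a trajectory $x_i:[0,T]\to\Omega$ and pays
$$J_i(x)=\int_0^T\Big(g_i(t,x_i)+|\dot x_i|^p+\beta|\ddot x_i|^2+\sum_{j\ne i}f(|x_i-x_j|)\Big)dt. \tag{1}$$
The first three terms form the personal cost. Here $\beta\ge0$, and $g_i$ is a Borel function with $g_i\ge a$, where $a\ge0$ is a cost per unit of time. The *proximity cost* $f:[0,\infty)\to[0,\infty]$ is nonincreasing, right-continuous and finite somewhere.

If $\beta=0$, the strategy set $\Gamma_i$ consists of all $W^{1,p}$ trajectories with a prescribed initial position. If $\beta>0$, it consists of all $W^{2,2}$ trajectories with a prescribed initial position and velocity. The corresponding terminal data are either prescribed for all players or free for all players.

### B. Equilibria and Efficiency

The social cost is $C=\sum_iJ_i$, and $C^\star=\inf C$. Counting each pair of players once instead of twice gives a potential $\Phi$ with $\Phi\le C\le2\Phi$. A unilateral deviation of player $i$ changes $\Phi$ and $J_i$ by the same amount.

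**Definition 2 (Equilibrium).** The *total regret* of an outcome $x$ with $C(x)<\infty$ is
$$R(x)=\sum_i\Big(J_i(x)-\inf_{z\in\Gamma_i}J_i(z,x_{-i})\Big).$$
Such an outcome is an *$\eta$-equilibrium* if $R(x)\le\eta C(x)$. It is a *Nash equilibrium* (NE) if $R(x)=0$.

**Definition 3 (Price of Anarchy).** A game is *basic* if $\Omega=\mathbb R^2$, $g_i=0$, $\beta=0$ and terminal positions are prescribed. Let $\mathrm{PoA}_\eta(f)$ be the least $\Lambda\ge1$ such that $C(x)\le\Lambda C^\star$ for every $\eta$-equilibrium of every basic game with proximity cost $f$. It is $\infty$ if no such $\Lambda$ exists. We write $\mathrm{PoA}(f)=\mathrm{PoA}_0(f)$.

## III. Doubling Proximity Costs

**Definition 4.** The *doubling constant* $D(f)$ is the least $D\ge2$ such that $f(\delta/2)\le Df(\delta)$ for all $\delta>0$. It is $\infty$ if no such $D$ exists.

Multiplying $f$ by a positive weight does not change $D(f)$. For general games, the role of $f$ is taken by
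$$F(\delta)=\begin{cases}a+f(\delta),&\delta<w,\\ a,&\delta\ge w.\end{cases}$$

**Property 5.** There is a number $D\ge2$ such that:

- (i) $F(\delta/2)\le DF(\delta)$ for all $\delta>0$;
- (ii) $g_i(t,q')\le Dg_i(t,q)$ for all $i$, $t$ and all $q,q'\in\Omega$ with $|q-q'|\le w$;
- (iii) $\beta v^4/\delta^2\le D\,(v^p+F(\delta))$ for all $v\ge0$ and $0<\delta<w$.

Condition (iii) compares the discomfort of a turn of radius $\delta$ at speed $v$ with the speed and proximity costs. It is void when $\beta=0$. A basic game satisfies Property 5 with $D=D(f)$ whenever this number is finite.

**Example 6 (Barriers).** Let $f(\delta)=\delta^{-\alpha}$ with $\alpha>0$, so that $D(f)=\max\{2,2^\alpha\}$. Consider a road with $w<\infty$ and a time cost $a>0$. Condition (i) holds for $D\ge\max\{2^\alpha,\,1+f(w/2)/a\}$. The tracking cost $g_i=a+|q-q_i^{\rm ref}(t)|^2$ satisfies (ii) for $D\ge2+2w^2/a$. If $\beta>0$, assume that $p>4$ and $\alpha\ge\gamma:=2p/(p-4)$. Young's inequality gives $v^4/\delta^2\le v^p+\delta^{-\gamma}$, so (iii) holds for $D\ge\beta\max\{1,w^{\alpha-\gamma}\}$.

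**Example 7 (Thresholds and constraints).** The threshold cost and the Gaussian cost $e^{-\delta^2}$ have $D(f)=\infty$. So does the hard constraint, where $f=\infty$ on $[0,\delta_s)$ and $f=0$ elsewhere. If $a>0$, however, every bounded $f$ satisfies (i) for $D\ge1+f(0)/a$. With linear loads, the charge for a vehicle's own footprint in [1] acts like a time cost $a=f(0)$.

## IV. Inefficiency Bounds

Our main result characterizes the proximity costs with bounded PoA.

**Theorem 8.** For every proximity cost $f$,
$$c^{-1}D(f)^{1/14}\ \le\ \mathrm{PoA}(f)\ \le\ D(f)^{\,c\log D(f)}.$$
In particular, $\mathrm{PoA}(f)$ is finite if and only if $f$ is doubling. The lower bound already holds for games with eleven players.

We prove the lower bound in Section V-A. The upper bound is the case $\eta=0$ of Corollary 10(a) below.

### A. Extending the Bound to General Driving Games

**Theorem 9.** Consider a game satisfying Property 5. For every $\mu\in(0,1]$ and all outcomes $x,y$ of finite cost,
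$$\sum_i\inf_{z\in\Gamma_i}J_i(z,x_{-i})\le\lambda C(y)+\mu C(x),\qquad \lambda=\Big(\frac D{\theta\mu}\Big)^{c\log D}. \tag{2}$$

The constant $\lambda$ does not depend on $N$, $T$ or the boundary data. Unlike the parameter $\alpha^\star$ of [1], the numbers $D$ and $\theta$ can be read off the model without knowing any equilibrium or optimum.

**Corollary 10.** Assume Property 5 and let $\Lambda=(D/\theta)^{c\log D}$, with $c$ large enough.

- (a) For $0\le\eta<1$, every $\eta$-equilibrium satisfies $C(x)\le\big(\tfrac{D}{\theta(1-\eta)}\big)^{c\log D}C^\star$.
- (b) Every outcome of finite cost satisfies $C(x)\le\Lambda C^\star+2R(x)$.
- (c) Replace the costs by any $\tilde J_i$ with $J_i\le\tilde J_i\le\kappa J_i$. Every finite-cost NE of the new game is within a factor $(\kappa D/\theta)^{c\log D}$ of that game's optimum.
- (d) Start from an outcome $x^0$ of finite cost. At step $k$, let one player lower its cost by at least $R(x^k)/(2N)$, as a player with the largest regret always can. Then $C(x^k)\le2\Lambda C^\star+2e^{-k/(4N)}C(x^0)$.

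*Proof.* The left side of (2) equals $C(x)-R(x)$. Taking $\mu=(1-\eta)/2$ gives (a), and taking $\mu=1/2$ gives (b).

An NE of the game in (c) satisfies $J_i(x)\le\kappa\inf_zJ_i(z,x_{-i})$ for every $i$. It is thus a $(1-1/\kappa)$-equilibrium of the original game, and (a) applies. Passing to the new social cost loses one more factor $\kappa$.

For (d), part (b) gives $R\ge(\Phi-\Lambda C^\star)/2$. Hence
$$\Phi(x^{k+1})-\Lambda C^\star\le\Big(1-\frac1{4N}\Big)\big(\Phi(x^k)-\Lambda C^\star\big).$$
Iterate and use $\Phi\le C\le2\Phi$. ∎

Part (c) covers heterogeneous drivers and asymmetric proximity weights, for which a potential need not exist. Part (b) applies however the trajectories were produced, including by learned feedback policies. The regret is then measured against the realized trajectories of the other vehicles.

The quasi-polynomial growth in (a) cannot be improved.

**Theorem 11.** Let $p=2$ and fix $\eta\in(0,1)$. Then $\mathrm{PoA}_\eta(\delta^{-\alpha})=2^{\Theta(\alpha^2)}$ as $\alpha\to\infty$.

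The upper bound is Corollary 10(a) with $D=2^\alpha$. We prove the lower bound in Section V-B.

**Remark 12.** Each vehicle must optimize globally over its own trajectory. Consider a basic game with $p=2$ and $f=\delta^{-2}$, in which two vehicles must return to their distinct starting points. A bound on $\Phi$ bounds their distance from below and their relative winding number from above. Every winding class therefore contains a local minimizer of $\Phi$, as in [16]. These are local equilibria, and their costs tend to infinity.

### B. Proof Outline for Theorem 9

The usual deviation for player $i$ is its trajectory $y_i$ in the reference outcome. This may collide with some $x_j$ and have infinite cost, so we modify it in three steps.

1. When another vehicle approaches, we shift $y_i$ by a random fraction of the spacing around it in $y$.
2. We surround the vehicles $x_j$ by small disjoint discs. Whenever the shifted path enters a disc, we send it along the boundary instead.
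3. If accelerations are charged, we smooth the result.

During a detour around $x_j$, the additional cost is controlled by the speeds and spacings near $x_j$ and $y_i$. At any time, only one deviating player can be charged to a given $j$, and the random shift makes even this unlikely. This is why $\mu$ can be small. The remaining interactions are handled by counting close pairs at every scale. The Appendix gives the full proof.

## V. Inefficient Scenarios

### A. A Roundabout Without an Exit

Two vehicles circle each other inside a ring of nine others. Neither can stop alone or leave the ring.

*Proof of the lower bound in Theorem 8.* Let $2\le D'<D(f)$; if there is no such $D'$, the claim is trivial. Some $\delta$ satisfies $f(\delta/2)>D'f(\delta)$. Since $0.9^7<1/2$, some $\delta'$ satisfies $f(0.9\delta')>D'^{1/7}f(\delta')$. Rescaling space and time by the same factor, we may take $\delta'=1$. Choose $0<h<H<\infty$ with
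$$f(1)\le h,\qquad H\le f(0.9),\qquad H/h=D'^{1/7}.$$
Set
$$m=55h,\qquad T=m^{-1/p}/40,\qquad M=(H/m)^{1-1/p}.$$
Let $k$ be the largest nonnegative integer with $3(40\pi k)^p<M$. We may assume $k\ge1$, since otherwise $D'\lesssim1$.

Players 1 and 2 start at $(\mp\frac12,0)$. Nine *guards* start at the vertices of a regular nonagon of circumradius $\frac32$ centered at the origin. Every player must end where it starts. All 55 initial distances are at least one, so standing still shows that $C^\star\le2mT$.

Let $X$ be the set of outcomes in which $|x_2-x_1|\ge0.85$ at all times and $x_2-x_1$ winds $k$ times around the origin. The set $X$ is closed under uniform limits of outcomes, and $f$ is lower semicontinuous. By weak compactness in $W^{1,p}$ and Fatou's lemma, $\Phi$ has a minimizer $x$ on $X$. Rotating players 1 and 2 uniformly, with the guards at rest, gives
$$\Phi(x)\le2T(\pi k/T)^p+mT\le3(40\pi k)^p\,mT<MmT.$$

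*Step 1: in any outcome with $\Phi<MmT$, all distances exceed $0.85$.* Otherwise, on some time interval, the distance of a pair falls from $0.9$ to $0.85$ while staying at most $0.9$. Let $v$ be the larger of the two speeds, so that $\int v\ge1/40$ on this interval. The integrand of $\Phi$ there is at least $v^p+H\ge vH^{1-1/p}$. Hence $\Phi\ge H^{1-1/p}/40=MmT$.

*Step 2: in $x$, each guard stays within $1/40$ of its start.* Put $u=(x_2-x_1)/2$, and let $\Pi$ be the nearest-point projection onto the disc of radius $\frac12$ about the origin. Define $x'\in X$ by keeping the guards at rest and setting $x_2'=-x_1'=\Pi(u)$.

The total speed cost of players 1 and 2 does not increase, because $\Pi$ is 1-Lipschitz and $2|\dot u|^p\le|\dot x_1|^p+|\dot x_2|^p$. Each pair distance in $x'$ is either unchanged or at least one, so each pair cost rises by at most $h$ per unit of time. By minimality of $x$, the guards' total speed cost in $x$ is at most $mT$. By Hölder's inequality, each guard moves by at most $T^{1-1/p}(mT)^{1/p}=1/40$.

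*Step 3: $x$ is an NE.* Suppose that $x'$ results from a strictly profitable unilateral deviation. Then $\Phi(x')<\Phi(x)$, so Step 1 applies to both outcomes. It suffices to show that $x'\in X$, which contradicts minimality. This is clear if a guard deviates. By symmetry, suppose that player 1 deviates.

Each point of the circle of radius $0.85$ about the origin is within
$$\sqrt{0.85^2+1.5^2-2.55\cos20^\circ}<0.76$$
of a guard's start. By Step 2, it is always within $0.85$ of a guard. Hence $x_1$, $x_1'$ and $x_2$ all stay inside this circle. It follows that $|x_1'|<0.85<|x_2-x_1'|$ at all times, and likewise for $x_1$. By the straight-line homotopy, both $x_2-x_1'$ and $x_2-x_1$ have the winding number of $x_2$. Thus $x'\in X$.

Finally, $u$ has length at least $0.85\pi k$, so
$$C(x)\ge2T(0.85\pi k/T)^p=(34\pi k)^p\cdot2mT.$$
By maximality of $k$, we get $\mathrm{PoA}(f)\ge(34\pi k)^p\gtrsim M\gtrsim D'^{1/14}$. Let $D'$ increase to $D(f)$. ∎

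A constant time cost $g_i=a>0$ does not change the equilibria. For the threshold cost, the same construction with $\delta'=\delta_s$, $h=a$ and $H=f(0.9\delta_s)$ gives a ratio $\gtrsim(f(0.9\delta_s)/a)^{1/2}$. Some dependence on the time cost, as in Example 7, is therefore necessary.

### B. Moving Walls

A sparse crowd assembles into dense rows. The rows then sweep along any vehicle that tries to stay behind.

*Proof of the lower bound in Theorem 11.* Let $\alpha$ be large, and set
$$K=\lfloor(3/2)^{\alpha/8}\rfloor,\qquad v_0^2=K^{\alpha+1},\qquad T=2(K^2+K)/v_0.$$
For all integers $0\le k,l<K^3$, one vehicle starts and ends at $(k+(l\bmod K)/K,\ l)$. The outcome $x$ has three phases.

1. During a time $K/v_0$, each vehicle descends at constant speed to height $K\lfloor l/K\rfloor$. This forms horizontal rows that are $K$ apart and have internal spacing $1/K$.
2. All rows move up by $K^2$ and back down, at speed $v_0$.
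3. The first phase is reversed.

All distances are at least $1$ initially and at least $1/K$ throughout. In a $\delta$-separated planar set, a packing argument gives $\sum_{j\ne i}|x_i-x_j|^{-\alpha}\lesssim\delta^{-\alpha}$, uniformly in $\alpha\ge3$. Therefore
$$C^\star\lesssim NT,\qquad J_i(x)=v_0^2T\,(1+O(1/K))\quad\text{for all }i.$$
In particular, $C(x)/C^\star\gtrsim K^{\alpha+1}=2^{\Omega(\alpha^2)}$.

It remains to bound the regret. All but an $O(1/K)$ fraction of the players start at least $10K^2$ from the boundary of $[0,K^3]^2$. Let $i$ be such a player, and let $z$ satisfy $J_i(z,x_{-i})\le2v_0^2T$. By Cauchy–Schwarz, $z$ has length at most $\sqrt2\,v_0T\le6K^2$.

We claim that $z$ never comes within $1/(2K)$ of another vehicle. Otherwise, on some interval, their distance falls from $2/(3K)$ to $1/(2K)$ while staying at most $2/(3K)$. Put $H=(3K/2)^\alpha\ge K^7v_0^2$. On that interval the cost rate is at least $|\dot z|^2+H\ge\frac12\sqrt H\,(|\dot z|+v_0)$, and $\int(|\dot z|+v_0)\ge1/(6K)$. For large $K$, this gives the contradiction
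$$J_i(z,x_{-i})\ge\frac{\sqrt H}{12K}\ge\frac{K^{5/2}v_0}{12}>8K^2v_0\ge2v_0^2T.$$

So in the second phase, $z$ cannot cross any row other than its own, and it is too short to go around one. It stays between two rows that are at most $2K$ apart, and hence travels at least $2(K^2-2K)$. Its cost is then at least $4(K^2-2K)^2/T=v_0^2T(1-O(1/K))$.

Such a player has regret $O(v_0^2T/K)$, and every other player has regret at most $2v_0^2T$. Thus $R(x)\lesssim C(x)/K$, and $x$ is an $\eta$-equilibrium for large $\alpha$. ∎

## VI. Conclusions and Outlook

In basic driving games, the shape of the proximity cost decides whether equilibria can be arbitrarily inefficient. Power-law barriers keep every equilibrium within a constant factor of the optimum, whatever its topological class and however many vehicles take part. Costs that are not doubling give no such guarantee.

Several questions remain. Our constants are large and are not numerical estimates for real traffic. For exact equilibria, we only place $\mathrm{PoA}(\delta^{-\alpha})$ between $2^{\Omega(\alpha)}$ and $2^{O(\alpha^2)}$. The upper bound does not cover hard actuator limits, or acceleration costs combined with a quadratic speed cost. Finally, our deviations use the other vehicles' trajectories, so the proof does not extend to mixed equilibria or to general feedback equilibria.

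## Appendix

We prove Theorem 9. Fix outcomes $x,y$ of finite cost and a number $\varepsilon\in(0,1/16]$, to be chosen at the end. We suppress the time argument. Statements about derivatives hold almost everywhere, and a maximum over the empty set is zero. We use freely that two absolutely continuous functions have the same derivative almost everywhere on the set where they agree.

### A. Spacings and Random Shifts

Write $P(y)=\sum_i\sum_{k\ne i}f(|y_i-y_k|)$, and define
$$\ell_i=\min\{w,\min_{k\ne i}|y_i-y_k|\},\qquad r_j=\min\{w,\min_{k\ne j}|x_j-x_k|\},\qquad d_i=\min_{j\ne i}|y_i-x_j|.$$
The open discs of radius $\ell_i/2$ about the points $y_i$ are disjoint. At each time, the sets
$$A_i=\{j\ne i:\ |x_j-y_i|<\ell_i/2\}$$
are therefore disjoint too.

Let $\xi$ be uniform in the unit disc and constant in time. Put
$$s_i=\varepsilon\,(\ell_i/2-d_i)_+,\qquad b_i=y_i+s_i\big(\nu(y_i)+\theta\xi/2\big),\qquad \sigma_i=\theta\varepsilon^2\ell_i.$$
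The path $b_i$ is the shifted reference trajectory. Its set of *encounters* is
$$E_i=\{j\ne i:\ |b_i-x_j|<4\sigma_i\}.$$
We will bound the cost of a deviation in terms of
$$V_i=|\dot y_i|+|\dot\ell_i|+\varepsilon\max_{j\in A_i}|\dot x_j|+\max_{j\in E_i}\big(|\dot x_j|+|\dot r_j|\big),\qquad W_i=F(\sigma_i/2)+\sum_{j\in E_i}F(r_j/4).$$
Both are jointly measurable in $(t,\xi)$.

### B. Auxiliary Lemmas

**Lemma 13 (Spacings).** We have $\sum_iF(\ell_i)\le Na+P(y)$ and $\sum_i|\dot\ell_i|^p\lesssim\sum_i|\dot y_i|^p$. The same holds with $(r,x)$ in place of $(\ell,y)$.

*Proof.* If $\ell_i=w$, then $F(\ell_i)=a$. Otherwise, $F(\ell_i)=a+f(|y_i-y_k|)$ for a nearest neighbor $k$. This gives the first bound.

We have $\dot\ell_i=0$ where $\ell_i\in\{0,w\}$. Elsewhere, $|\dot\ell_i|\le|\dot y_i|+|\dot y_k|$ for a nearest neighbor $k$. Two points that both have $y_k$ as a nearest neighbor, at positive distance, subtend an angle of at least $60^\circ$ at $y_k$. So each $k$ is used at most six times. ∎

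**Lemma 14 (Encounters are rare).** If $j\in E_i$, then $j\in A_i$ and $\theta s_i/2\ge2\sigma_i$. Moreover, at each time and for all $m_j\ge0$ that do not depend on $\xi$,
$$\mathbb E\sum_i\sum_{j\in E_i}m_j\le1024\,\varepsilon^2\sum_jm_j.$$

*Proof.* We always have $|b_i-y_i|\le\frac34\varepsilon\ell_i$ and $4\sigma_i\le\frac14\varepsilon\ell_i$. If $j\in E_i$, it follows that $|x_j-y_i|<\varepsilon\ell_i\le\ell_i/4$. Hence $j\in A_i$ and $s_i\ge\varepsilon\ell_i/4$, which gives
$$\theta s_i/2\ge\sigma_i/(8\varepsilon)\ge2\sigma_i.$$
These conclusions do not involve $\xi$, so they hold whenever the event $j\in E_i$ is possible. The point $b_i$ is uniform in a disc of radius $\theta s_i/2$, and so $\Pr(j\in E_i)\le(32\varepsilon)^2$. Each $j$ belongs to at most one $A_i$, and the claim follows. ∎

**Lemma 15 (Detours).** For all $i$ and $\xi$, there is a $W^{1,p}$ path $h_i=(s_i,e_i)$ in $\mathcal K$ that vanishes at each prescribed endpoint and for which $z_i=y_i+s_i\nu(y_i)+e_i$ satisfies
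$$|z_i-b_i|\le2\sigma_i,\qquad |z_i-x_j|\ge\rho_{ij}:=\min\{\sigma_i,r_j/2\}\quad(j\ne i),\qquad |\dot z_i|+|\dot h_i|\lesssim V_i.$$

*Proof.* Where $s_i>0$, the minimum defining $d_i$ is attained in $A_i$. Hence $|\dot s_i|\lesssim V_i$. Since $s_i\|\nabla\nu(y_i)\|\le1$, also $|\dot b_i|\lesssim V_i$. At a prescribed endpoint we have $x=y$, so $d_i\ge\ell_i$, $s_i=0$ and $E_i\subseteq A_i=\emptyset$.

For fixed $i$, the open discs of radius $\rho_{ij}$ about the points $x_j$, $j\ne i$, are disjoint. So are the relatively open sets of times
$$O_j=\{t\in[0,T]:\ |b_i-x_j|<\rho_{ij}\}.$$
On $O_j$ we have $j\in E_i$, so $O_j$ contains no prescribed endpoint. Outside all these sets, put $z_i=b_i$.

Let $I$ be a component of $O_j$, and let $u=(b_i-x_j)/\rho_{ij}$ on $I$. Call an end of $I$ *pinned* if it does not belong to $I$ and $\rho_{ij}>0$ there. At a pinned end, $|u|=1$. At any other end, either $\rho_{ij}=0$ or the end is a free terminal time.

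We define a path $\hat u$ on the unit circle. If both ends are pinned, then $u$ is absolutely continuous on the closure of $I$. In this case, let $\hat u$ traverse a shortest arc between the end values of $u$, at speed proportional to $|\dot u|$. Such an arc is at most $\pi/2$ times as long as its chord, so $|\dot{\hat u}|\le\frac\pi2|\dot u|$. In all other cases, let $\hat u$ be constant, equal to the value of $u$ at the pinned end if there is one.

On $I$, set $z_i=x_j+\rho_{ij}\hat u$. Then $|z_i-b_i|\le2\rho_{ij}$, and $z_i-b_i$ tends to zero at each end that is not in $I$. Since $\rho_{ij}\dot u=\dot b_i-\dot x_j-\dot\rho_{ij}u$, we have
$$|\dot z_i|\lesssim|\dot b_i|+|\dot x_j|+|\dot\rho_{ij}|\lesssim V_i\quad\text{on }I.$$
The corrections $(z_i-b_i)\mathbf 1_I$ live on disjoint intervals, and $V_i\in L^p$. Their sum therefore converges in $W^{1,p}$. By construction, $z_i$ lies in none of the open discs.

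Finally, put $e_i=\theta s_i\xi/2+(z_i-b_i)$. The second term vanishes unless $E_i\ne\emptyset$, in which case its norm is at most $2\sigma_i\le\theta s_i/2$. Thus $h_i\in\mathcal K$, it vanishes at prescribed endpoints, and $|\dot h_i|\lesssim V_i$. ∎

**Lemma 16 (Smoothing).** For all $i$ and $\xi$, there is $\zeta_i\in\Gamma_i$ with
$$|\zeta_i-b_i|\le3\sigma_i,\qquad|\zeta_i-y_i|\le\ell_i/4,\qquad|\zeta_i-x_j|\ge\rho_{ij}/2\quad(j\ne i), \tag{3}$$
$$\int_0^T\big(|\dot\zeta_i|^p+\beta|\ddot\zeta_i|^2\big)\lesssim\int_0^T\big(\beta|\ddot y_i|^2+DV_i^p+DW_i\big). \tag{4}$$

*Proof.* The second inequality in (3) follows from the first. If $\beta=0$, take $\zeta_i=z_i$. Assume now that $\beta>0$.

Property 5(iii) with $v=1$ and Lemma 13 show that $\ell_i^{-2}$ is integrable. Since $\dot\ell_i\in L^2$, the function $\dot\ell_i/\ell_i$ is integrable, and so $\ell_i$ never vanishes. The same holds for each $r_j$. Hence the clearance
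$$\chi=\min\{\sigma_i,\ \min_{j\ne i}|z_i-x_j|\}$$
is continuous, with $0<\chi<w$. Where $\chi=|z_i-x_j|<\sigma_i$, Lemma 15 gives $j\in E_i$ and $\chi\ge r_j/2$. Therefore
$$F(\chi)\le W_i,\qquad \omega:=|\dot h_i|+|\dot\chi|\lesssim V_i.$$

Set $t_0=0$. For as long as possible, let $t_{k+1}\le T$ be the first time with $\int_{t_k}^{t_{k+1}}\omega=\chi(t_k)/16$. This produces finitely many knots, since $\min\chi>0$. If $t_1$ does not exist, then $|h_i|\le\chi/15$ throughout, and we set $\hat h=0$ and $U=0$.

Otherwise, move the last knot to $T$. Since $\frac1{16}+\frac{17}{256}<\frac17$, each interval $I=[t_k,t_{k+1}]$ now satisfies
$$\frac{\chi(t_k)}{16}\le m_I:=\int_I\omega\le\frac{\chi(t_k)}7,\qquad \frac67\le\frac{\chi}{\chi(t_k)}\le\frac87\ \text{ on }I.$$
On $I$, let $\tau=(t-t_k)/|I|$ and define
$$\hat h=h_i(t_k)+(3\tau^2-2\tau^3)\big(h_i(t_{k+1})-h_i(t_k)\big),\qquad U=m_I/|I|.$$
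Then $|\hat h-h_i|\le m_I$, $|\dot{\hat h}|\le\frac32U$ and $|\ddot{\hat h}|\le6U^2/m_I$ on $I$.

In both cases, $\hat h=(\hat s,\hat e)$ is a $C^1$, piecewise polynomial path in $\mathcal K$. It vanishes at each prescribed endpoint, together with its derivative. It also satisfies
$$|\hat h-h_i|\le\chi/6,\qquad|\dot{\hat h}|\lesssim U,\qquad|\ddot{\hat h}|\lesssim U^2/\chi,\qquad\int_0^TU^p\le\int_0^T\omega^p,$$
where the last bound is Jensen's inequality.

Thus $\zeta_i=y_i+\hat s\,\nu(y_i)+\hat e$ belongs to $\Gamma_i$, and $|\zeta_i-z_i|\le\chi/2$. This proves (3). The bounds on $\nu$, together with $\hat s\le w$ and $\chi<w$, give
$$|\dot\zeta_i|\lesssim U+|\dot y_i|,\qquad|\ddot\zeta_i|\lesssim|\ddot y_i|+(U+|\dot y_i|)^2/\chi.$$
Property 5(iii) with $v=U+|\dot y_i|$ and $\delta=\chi$ now gives (4). ∎

**Lemma 17 (Counting pairs).** At each time,
$$\sum_{i,j}f\big(\max\{|\zeta_i-x_j|,\sigma_i/2\}\big)\le\frac{650}\varepsilon\Big(P(y)+\sum_if(\sigma_i/2)\Big)+\varepsilon P(x).$$

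*Proof.* Regard the points and the numbers $\sigma_i$ as fixed. Both sides are linear in $f$. Moreover, $f=\int_0^\infty\mathbf 1_{\{f>s\}}\,ds$, and each set $\{f>s\}$ has the form $[0,\tau)$. It therefore suffices to treat $f=\mathbf 1_{[0,\tau)}$ with $0<\tau<\infty$; the case $\tau=\infty$ follows by taking a limit.

Tile the plane with half-open squares $Q$ of side $\tau/3$. Let $n_Q$ count the indices $i$ with $\zeta_i\in Q$ and $\sigma_i/2<\tau$. Let $m_Q$ count the indices $j$ with $x_j\in Q$.

For $i\ne k$, (3) gives $|y_i-y_k|\le|\zeta_i-\zeta_k|+|y_i-y_k|/2$. So if $\zeta_i$ and $\zeta_k$ share a square, then $|y_i-y_k|<\tau$. Consequently,
$$\sum_Qn_Q^2\le P(y)+\sum_if(\sigma_i/2),\qquad\sum_Q(m_Q-1)_+^2\le P(x).$$
The left side of the lemma is at most $\sum n_Qm_{Q'}$, where $Q'$ ranges over the $7\times7$ block of squares centered at $Q$. For nonnegative integers $n$ and $m$,
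$$nm\le n+n(m-1)_+\le\Big(1+\frac{49}{4\varepsilon}\Big)n^2+\frac\varepsilon{49}(m-1)_+^2.$$
Each square occurs 49 times in each role, and summing proves the claim. ∎

### C. Proof of Theorem 9

Suppose that $j\ne i$ and $|\zeta_i-x_j|<\sigma_i/2$. Then (3) gives $j\in E_i$. It also forces $\rho_{ij}=r_j/2$, so $|\zeta_i-x_j|\ge r_j/4$. In all cases, therefore,
$$f(|\zeta_i-x_j|)\le f\big(\max\{|\zeta_i-x_j|,\sigma_i/2\}\big)+\mathbf 1_{\{j\in E_i\}}F(r_j/4).$$
Property 5(ii) and (3) give $g_i(t,\zeta_i)\le Dg_i(t,y_i)$. Combining these bounds with (4) and Lemma 17, we obtain for every $\xi$
$$\begin{aligned}\sum_i\inf_{z\in\Gamma_i}J_i(z,x_{-i})\lesssim\int_0^T\Big[&D\sum_i\big(g_i(t,y_i)+\beta|\ddot y_i|^2+V_i^p+W_i\big)\\&+\frac1\varepsilon\Big(P(y)+\sum_iF(\sigma_i/2)\Big)+\varepsilon P(x)\Big]dt.\end{aligned} \tag{5}$$
The left side does not depend on $\xi$, so we may average the right side.

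Let $n=\lceil\log(2/(\theta\varepsilon^2))\rceil$. Lemmas 13 and 14, the disjointness of the sets $A_i$, and Property 5(i) give
$$\mathbb E\sum_iV_i^p\lesssim\sum_i|\dot y_i|^p+\varepsilon^2\sum_j|\dot x_j|^p,$$
$$\sum_iF(\sigma_i/2)\le D^n\big(Na+P(y)\big),$$
$$\mathbb E\sum_i\sum_{j\in E_i}F(r_j/4)\lesssim\varepsilon^2D^2\big(Na+P(x)\big).$$
Substituting into (5) and using $g_i\ge a$, we find
$$\sum_i\inf_{z\in\Gamma_i}J_i(z,x_{-i})\lesssim\Big(D+\frac1\varepsilon\Big)D^n\,C(y)+\big(\varepsilon+D^3\varepsilon^2\big)\,C(x).$$
Choose $\varepsilon=c_1\mu/D^3$, where $c_1>0$ is small and depends only on $p$. The coefficient of $C(x)$, including the hidden constant, is then at most $\mu$. Since $D^n\le D\,(2/(\theta\varepsilon^2))^{\log D}$ and $D\ge2$, the coefficient of $C(y)$ is at most $(D/(\theta\mu))^{c\log D}$. This is (2). ∎
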